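\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\e}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eq}[1]{\begin{align*}#1\end{align*}}

\title{Spectral gaps imply weak convergence rates\\ for noisy gradient algorithms on smooth convex potentials}
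\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article shows that the spectral gap can replace strong convexity in Wasserstein contraction bounds.
For a convex potential with bounded Hessian whose Gibbs measure has spectral gap $\lambda$, two Langevin diffusions driven by the same noise merge in mean square at an exponential rate between $\lambda$ and $2\lambda$, in every dimension.
The rate $(1-\e)\lambda$ persists in discrete time for any centered isotropic noise with an exponential moment, including noise with finitely many values.
This requires a small step size, which is inverse polynomial in the parameters of the problem when the Hessian is Lipschitz.
Applications are given to Langevin sampling with a finite random number generator, to central limit theorems, and to stochastic gradient descent.
For the last, we find the exact order of the convergence time as the step size tends to zero, for smooth coercive convex objectives and additive isotropic noise.
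\end{abstract}

\section{Introduction}

A Markov chain on $\R^d$ driven by finitely many random bits per step has a finitely supported law at every time, so it generally cannot converge in total variation.
Weak convergence bounds remain available for such chains, and they have strong consequences.
For reversible chains, a geometric weak convergence rate yields a spectral gap \cite{chen_wang, hsv}.
Brown \cite{brown} derives variance bounds and central limit theorems for unbounded Lipschitz functions from general weak convergence rates, without reversibility.
The difficulty is to obtain the rate in the first place.
When the noise has no density, the standard method is to run two copies with the same noise and let strong convexity pull them together.
In this way, \cite{brown} obtains polynomial rates for stochastic gradient descent (SGD) on locally strongly convex objectives and suggests that faster rates hold under further assumptions.
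That article closes by asking for equivalences like the one between total variation convergence and a spectral gap, and by pointing to the effect of limited random number generation on Markov chain Monte Carlo.

We address these questions for convex potentials.
Let $U$ be convex with bounded Hessian, and let $\lambda$ be the spectral gap of the probability measure proportional to $e^{-U}$.
Theorem~\ref{thm:diffusion} shows that Langevin diffusions sharing their noise merge in mean square at a rate between $\lambda$ and $2\lambda$, and that both endpoints occur.
So the simplest coupling recovers the spectral gap within a factor of two, in any dimension and with no positive lower bound on the Hessian.
The main result, Theorem~\ref{thm:chain}, transfers this to the chain
\begin{equation}
X_{n} = X_{n-1} - h \nabla U(X_{n-1}) + \sqrt{2h}\, \xi_{n},
\label{eq:chain}
\end{equation}
where the noise is centered, has identity covariance and an exponential moment, and is otherwise arbitrary.
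If $h$ is small in terms of a modulus of continuity of the Hessian, the squared Wasserstein distance to the invariant measure of \eqref{eq:chain} is $O(e^{-(1-\e)\lambda h n})$, with no residual error term.
The dimension enters the prefactor and the step size restriction, but not the rate.

The closest earlier results need either more convexity or smoother noise.
Geometric Wasserstein convergence of SGD with general noise is known under strong convexity \cite{ddb, merad}.
Reflection couplings \cite{eberle, li_liu_wang} and shifted divergences \cite{altschuler} go beyond strong convexity by using Gaussian noise.
The bounds of \cite{cheng} allow non-Gaussian noise and nonconvex potentials, but they contain an error that does not vanish with time at a fixed step size.
Couplings with common noise were combined with weighted distances in \cite{monmarche, liu_majka}, for drifts that are strongly contractive outside a compact set and for large noise.
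One can also apply a scalar Feynman--Kac formula to the smallest eigenvalue of the Hessian, in the spirit of \cite{elworthy}.
This can be very wasteful: if $U(x) = \sum_i \phi(x_i)$ and $\phi''$ vanishes on an interval, that eigenvalue is zero outside a set of exponentially small probability, while $\lambda$ does not depend on the dimension.
To our knowledge, contraction under common noise at the rate of the spectral gap is new even for the diffusion.

Several of the tools are classical.
We use the representation of derivatives of a semigroup by an operator on vector fields \cite{helffer}, Wang's Harnack inequality \cite{wang}, strong Gaussian approximation \cite{kmt, zaitsev}, and coupling by a change of measure \cite{atw, hms}.
There are two new steps.
The first is that, for convex $U$, a spectral bound on vector fields passes to matrix fields, and so controls the second moment of the Jacobian of the flow and not only its mean.
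The second is a comparison of Jacobians that loses only a small fraction of the exponential rate when the noise is replaced.

As an application, consider SGD with small step size $\eta$ and additive isotropic noise on a smooth coercive convex objective $F$.
Its convergence time has exact order $D(\eta)^2/\eta^2$, where $D(\eta)$ is the diameter of $\{F \le \min F + \eta\}$.
This includes degenerate and nonunique minimizers.
For minibatch noise that spans every direction at the minimizers, we prove geometric convergence for small step sizes without identifying the rate.

Section~\ref{sec:prelim} gives the assumptions and the known results that we use.
Section~\ref{sec:main} proves the two theorems and a central limit theorem.
Section~\ref{sec:applications} contains the applications, and Section~\ref{sec:discussion} discusses the restrictions that remain.

\section{Preliminary background on Langevin dynamics}
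\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_F$ for the Frobenius norm.
Inequalities between symmetric matrices are in the sense of quadratic forms.
The Wasserstein distance of order two is denoted by $\W_2$.

\begin{assumption}
\label{ass:potential}
The function $U : \R^d \to \R$ is twice continuously differentiable, $e^{-U}$ is integrable, and the Hessian $H = \nabla^2 U$ satisfies $0 \le H \le L I$.
\end{assumption}

Let $\Pi$ be the probability measure with density proportional to $e^{-U}$, let $m$ be its mean, and let $x_*$ be a minimizer of $U$.
We often use the co-coercivity inequality
\begin{equation}
|\nabla U(x) - \nabla U(y)|^2 \le L \ip{\nabla U(x) - \nabla U(y), x - y}.
\label{eq:cocoercive}
\end{equation}
The spectral gap is the largest $\lambda$ such that $\lambda \Var_\Pi(f) \le \int |\nabla f|^2 d\Pi$ for all $f$ in the Sobolev space $H^1(\Pi)$.
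By \cite{kls, bobkov}, for a universal $c > 0$,
\begin{equation}
\lambda \ge c \Big/ \int |y - m|^2 \, \Pi(dy).
\label{eq:kls}
\end{equation}
Linear test functions give $\int |y-m|^2 d\Pi \le d/\lambda$.
By \cite[Proposition 4.1]{bobkov_ledoux}, every $1$-Lipschitz $f$ with $\int f d\Pi = 0$ satisfies
\begin{equation}
\int e^{a \sqrt{\lambda} f} d\Pi \le \frac{2 + a}{2 - a}, \qquad 0 \le a < 2.
\label{eq:concentration}
\end{equation}

Let $Z_t^x$ solve $dZ_t = -\nabla U(Z_t) dt + \sqrt{2}\, dB_t$ with $Z_0 = x$, using the same Brownian motion for every $x$.
Its semigroup $\Sg_t$ has generator $\Gen = \Delta - \nabla U \cdot \nabla$, which is self-adjoint on $L_2(\Pi)$.
Multiplication by $e^{-U/2}$ turns $-\Gen$ into
\begin{equation}
-\Delta + |\nabla U|^2/4 - \Delta U/2.
\label{eq:schrodinger}
\end{equation}
The potential here is continuous and bounded below, so $C_c^\infty$ is a core for $\Gen$ \cite[Theorem X.28]{reed_simon}.
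The Jacobian $J_t(x)$ of $x \mapsto Z_t^x$ solves $\dot J_t = -H(Z_t^x) J_t$ with $J_0 = I$, so $\norm{J_t(x)} \le 1$.

For $f \ge 0$, Wang's Harnack inequality \cite{wang, atw} states that $(\Sg_t f(x))^2 \le e^{|x-y|^2/(2t)} \Sg_t (f^2)(y)$.
Dividing by the exponential, integrating in $y$ and using Jensen's inequality gives
\begin{equation}
\Sg_t f(x) \le e^{\rho(x)^2/(4t)} \norm{f}_{L_2(\Pi)},
\qquad
\rho(x) = \left( \int |x - y|^2 \, \Pi(dy) \right)^{1/2}.
\label{eq:harnack}
\end{equation}

\begin{assumption}
\label{ass:noise}
The vectors $\xi_1, \xi_2, \dots$ are independent and identically distributed, with mean $0$, covariance $I$, and $\E e^{a |\xi_1|} < \infty$ for some $a > 0$.
\end{assumption}

The noise enters our bounds through one number.
Fix $b \ge 2d$ such that $\E e^{|\xi_1|/b} \le 2$ and such that, for every $n \ge 1$, the vectors $\xi_1, \dots, \xi_n$ can be coupled with a standard Brownian motion $W$ so that
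\begin{equation}
\E \exp\left( \frac{ \sup_{t \le n} | \xi_1 + \dots + \xi_{\lfloor t \rfloor} - W_t | }{ b \log(e n) } \right) \le 2.
\label{eq:kmt}
\end{equation}
Such a $b$ exists.
Indeed, Zaitsev's theorem \cite{zaitsev} gives constants $c_1, c_2 > 0$, depending on the noise, and couplings with
$\E \exp( c_1 \max_{k \le n} |\xi_1 + \dots + \xi_k - W_k| ) \le (en)^{c_2}$.
The largest oscillation of $W$ over $n$ unit intervals obeys a bound of the same form, and \eqref{eq:kmt} follows by Jensen's inequality.
If the coordinates of $\xi_1$ are independent with a fixed common law, applying the one-dimensional theorem \cite{kmt} to each coordinate gives $b = O(d)$.

We write $X_n^x$ for the chain \eqref{eq:chain} started at $x$, with the same noise for every $x$, and $\P_n$ for its transition kernels.

\section{Weak convergence rates from the spectral gap}
\label{sec:main}

We begin with a Poincar\'e inequality for vector fields that needs no centering.
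Inequalities of this kind are known for differential forms on convex domains \cite{guerini} and for Witten Laplacians \cite{johnsen}.
We include a proof of the version that we need.

\begin{proposition}
\label{prop:vector}
Under Assumption~\ref{ass:potential}, every $u \in H^1(\Pi; \R^d)$ satisfies
\[
\En(u, u) := \int \left( \norm{\nabla u}_F^2 + \ip{H u, u} \right) d\Pi \ge \lambda \int |u|^2 d\Pi.
\]
\end{proposition}

\begin{proof}
By density, assume $u \in C_c^\infty$.
Let $\nabla^* u = \ip{\nabla U, u} - \operatorname{div} u$ be the adjoint of the gradient, so that $\nabla^* \nabla = -\Gen$.
Since $\partial_i \nabla^* w = \nabla^* \partial_i w + (H w)_i$ and Hessians are symmetric, integration by parts gives
\begin{equation}
\En(u, \nabla \psi) = -\int \nabla^* u \, \Gen \psi \, d\Pi, \qquad \psi \in C_c^\infty.
\label{eq:bochner}
\end{equation}
In particular, by the spectral theorem,
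\begin{equation}
\En(\nabla \psi, \nabla \psi) = \norm{\Gen \psi}_{L_2(\Pi)}^2 \ge \lambda \norm{\nabla \psi}_{L_2(\Pi)}^2.
\label{eq:gradient_case}
\end{equation}

The function $\nabla^* u$ has mean zero, $\lambda > 0$, and $C_c^\infty$ is a core.
So there are $\psi_k \in C_c^\infty$ with $-\Gen \psi_k \to \nabla^* u$ in $L_2(\Pi)$.
By \eqref{eq:gradient_case}, $\nabla \psi_k$ converges in $H^1(\Pi; \R^d)$ to a field $v$ with $\En(v, v) \ge \lambda \norm{v}^2_{L_2(\Pi)}$.

Put $w = u - v$.
For $\psi \in C_c^\infty$, passing to the limit gives $\int \ip{w, \nabla \psi} d\Pi = 0$ and, by \eqref{eq:bochner}, $\En(w, \nabla \psi) = 0$.
Hence $v$ and $w$ are orthogonal both in $L_2(\Pi)$ and for $\En$.
Letting $\psi$ approximate the coordinate functions shows that $\int w \, d\Pi = 0$.
Since $H \ge 0$, the scalar Poincar\'e inequality gives $\En(w, w) \ge \lambda \norm{w}_{L_2(\Pi)}^2$.
Adding the bounds for $v$ and $w$ completes the proof.
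\end{proof}

Let $\kappa_*$ be the supremum of all $\kappa$ such that $e^{\kappa t} \E |Z_t^x - Z_t^y|^2 / |x-y|^2$ is bounded over $t \ge 0$ and distinct $x, y$ in each compact set.
This is the mean square contraction rate under common noise.

\begin{theorem}
\label{thm:diffusion}
Under Assumption~\ref{ass:potential}, the following hold:
\begin{enumerate}
\item For all $t \ge 0$ and $f \in L_2(\Pi)$,
\begin{equation}
\left( \int \left| \E\left[ \norm{J_t(x)}_F^2 f(Z_t^x) \right] \right|^2 \Pi(dx) \right)^{1/2} \le d\, e^{-\lambda t} \norm{f}_{L_2(\Pi)}.
\label{eq:operator_bound}
\end{equation}
\item For all $t \ge 0$ and $x, y \in \R^d$,
\eq{
\E |Z_t^x - Z_t^y|^2 &\le d\, e^{ \sqrt{\lambda} \, (\rho(x) \vee \rho(y)) - \lambda t } |x - y|^2,
\\
\iint \E |Z_t^x - Z_t^y|^2 \, \Pi(dx) \Pi(dy) &\le \frac{2d}{\lambda} e^{-\lambda t}.
}
\item The contraction rate satisfies $\lambda \le \kappa_* \le 2 \lambda$, and each endpoint is attained by some $U$.
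\end{enumerate}
\end{theorem}

\begin{proof}
For a matrix field $A \in L_2(\Pi; \R^{d \times d})$, with the Frobenius inner product, define
\[
\Q_t A(x) = \E\left[ J_t(x)^T A(Z_t^x) J_t(x) \right].
\]
This is a contraction because $\norm{J_t} \le 1$.
The Jacobian $J_{s,t}$ from time $s$ to time $t$ satisfies $\partial_s J_{s,t} = J_{s,t} H(Z_s)$.
Differentiating $J_{s,t}^T A(Z_t) J_{s,t}$ in $s$ and using the Markov property,
\[
\Q_t A = \Sg_t A - \int_0^t \Sg_s \left( H \, \Q_{t-s} A + (\Q_{t-s} A) H \right) ds.
\]
The map $A \mapsto HA + AH$ is bounded and self-adjoint.
So this equation identifies $\Q_t$ as the self-adjoint semigroup with generator $A \mapsto \Gen A - HA - AH$.
Its quadratic form is
\[
\sum_{j=1}^d \En(A e_j, A e_j) + \int \tr( A H A^T ) d\Pi,
\]
where $e_1, \dots, e_d$ is the standard basis.
The last term is nonnegative by convexity.
Applying Proposition~\ref{prop:vector} to each column shows that $\Q_t$ has norm at most $e^{-\lambda t}$.
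Since $\tr \Q_t (f I)(x) = \E[ \norm{J_t(x)}_F^2 f(Z_t^x) ]$ and $|\tr A| \le \sqrt{d} \norm{A}_F$, we obtain \eqref{eq:operator_bound}.

For $0 < s \le t$ we have $\norm{J_t}_F \le \norm{J_{s,t}}_F$.
The Markov property, \eqref{eq:harnack} and \eqref{eq:operator_bound} with $f = 1$ give
$\E \norm{J_t(x)}_F^2 \le d \exp( \rho(x)^2/(4s) - \lambda (t-s) )$.
Taking $s = \rho(x)/(2\sqrt{\lambda})$ yields
\[
\E \norm{J_t(x)}_F^2 \le d\, e^{\sqrt{\lambda} \rho(x) - \lambda t},
\]
and this bound is trivial when that value of $s$ exceeds $t$.
As $\rho$ is convex, integrating along the segment from $x$ to $y$ proves the first inequality in part 2.
For the second, apply the Poincar\'e inequality to the coordinates of $x \mapsto Z_t^x$ with the noise fixed, and then use \eqref{eq:operator_bound}.

Part 2 gives $\kappa_* \ge \lambda$.
The upper bound is the usual argument from contraction to a spectral gap \cite{chen_wang, hsv}.
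Let $\kappa < \kappa_*$ and let $f$ be Lipschitz and compactly supported with mean zero.
Then
\[
\int f \, \Sg_t f \, d\Pi = \int f(x) \left( \Sg_t f(x) - \Sg_t f(0) \right) \Pi(dx) = O(e^{-\kappa t/2}).
\]
So the spectral measure of $f$ for $-\Gen$ is supported in $[\kappa/2, \infty)$.
These $f$ are dense among the centered functions, and hence $\lambda \ge \kappa/2$.

For $U(x) = |x|^2/2$ we have $\kappa_* = 2 = 2\lambda$.
For the other endpoint, take $d = 1$ and $U(x) = 2 \log \cosh(x/2)$.
By \eqref{eq:schrodinger}, $-\Gen + U''$ is unitarily equivalent to $-\partial_x^2 + 1/4$.
The identity in \eqref{eq:gradient_case} then gives $\lambda \ge 1/4$.
Likewise $-\Gen + 2U''$ is unitarily equivalent to $-\partial_x^2 + 1/4 + U''$, whose spectrum contains $1/4$ because $U''$ vanishes at infinity.
If $\kappa < \kappa_*$, letting $y \to x$ gives $\E J_t(x)^2 = O(e^{-\kappa t})$ locally uniformly.
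Thus $\int f \Q_t f d\Pi = O(e^{-\kappa t})$ for bounded compactly supported $f$, and the same spectral argument gives $\kappa \le 1/4$.
Therefore $\kappa_* = \lambda = 1/4$.
\end{proof}

With discrete noise, the chain may see the Hessian only on a very thin set, so we need to control how the Hessian varies.
Let $\omega(r)$ be the smallest $\beta \ge 0$ such that
\[
-\beta \, (H(x) + \lambda I) \le H(y) - H(x) \le \beta \, (H(x) + \lambda I)
\qquad \text{whenever } |x - y| \le r.
\]
If $H$ is uniformly continuous, then $\omega(r) \to 0$ as $r \to 0$.
If $H$ is $L_3$-Lipschitz in operator norm, then $\omega(r) \le L_3 r/\lambda$.
The following is the main result.

\begin{theorem}
\label{thm:chain}
For every $\e \in (0, 1)$ there is a constant $C$, depending only on $\e$, with the following property.
Let Assumptions~\ref{ass:potential} and \ref{ass:noise} hold, put
\[
\Lambda = b \log\left( e + \frac{1}{\lambda h} \right),
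\qquad
r = \Lambda^C \sqrt{h} \left( 1 + \frac{h L^2}{\lambda} \right)^{3/2},
\]
and assume that
\begin{equation}
\sqrt{\lambda} \, r \le 1
\qquad \text{and} \qquad
\omega(r) \le (2d)^{-C}.
\label{eq:step_size}
\end{equation}
Write $M(x) = \exp( C d + \sqrt{\lambda} |x - x_*| )$.
Then the following hold for all $x, y \in \R^d$ and $n \ge 0$:
\begin{enumerate}
\item Chains with the same noise satisfy
\[
\E |X_n^x - X_n^y|^2 \le \left( M(x) \vee M(y) \right) e^{-(1-\e) \lambda h n} |x - y|^2.
\]
\item There is a unique invariant probability measure $\Pi_h$. It has an exponential moment, and
\eq{
\W_2( \P_n(x, \cdot), \Pi_h )^2 &\le \lambda^{-1} M(x) \, e^{-(1-\e) \lambda h n},
\\
\int \W_2( \P_n(x, \cdot), \Pi_h )^2 \, \Pi_h(dx) &\le \lambda^{-1} e^{C d} \, e^{-(1-\e) \lambda h n}.
}
\end{enumerate}
\end{theorem}

When $H$ is uniformly continuous, \eqref{eq:step_size} holds for all small $h$.
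The exponent in part 1 is optimal in the following sense.
As $h \to 0$, the pair $(X^x_{\lfloor t/h \rfloor}, X^y_{\lfloor t/h \rfloor})$ converges in law to $(Z_t^x, Z_t^y)$ by Donsker's theorem.
So, by Fatou's lemma, a bound with exponent $\kappa h n$ and a locally bounded prefactor independent of $h$ forces $\kappa \le \kappa_*$.
This means $\kappa \le 2\lambda$ for every potential, and $\kappa \le \lambda$ for $U(x) = 2 \log \cosh(x/2)$.

The proof uses three propositions and the following conventions.
The statement is invariant under the change of variables $x \mapsto \sqrt{\lambda}(x - x_*)$, which replaces $(h, L)$ by $(\lambda h, L/\lambda)$.
We therefore assume $\lambda = 1$, $x_* = 0$ and $U(0) = 0$, and we put
\[
\delta = \e/10, \qquad \theta = 1 - \delta, \qquad \ell(x) = \sqrt{ (4d/\delta)^2 + |x|^2 }, \qquad V(x) = e^{\theta \ell(x)}.
\]
The letter $K$ denotes constants that depend only on $\e$ and may change between occurrences.
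They do not depend on $C$, which is chosen last.
Note that $\Lambda \ge b \ge 2d \ge 2$, and that $r \le 1$ implies
\begin{equation}
\sqrt{h} \le \Lambda^{-C}, \qquad h L \le \Lambda^{-C}.
\label{eq:small}
\end{equation}
We first show that the spectral gap gives a drift condition with nearly the same rate.

\begin{proposition}
\label{prop:drift}
We have $\rho(x) \le |x| + Kd$ and $\norm{V^{1+\delta}}_{L_2(\Pi)} \le e^{Kd}$.
If $C$ is large enough, then for all $n \ge 0$,
\[
\P_1 V^2 \le e^{5h} V^2,
\qquad
\P_n V \le e^{-(1 - 5\delta) h n} V + e^{Kd}.
\]
\end{proposition}

\begin{proof}
For $0 < a < 2$, let $I_a = \int e^{a |z - m|} \Pi(dz)$.
By \eqref{eq:concentration}, $I_a \le e^{a \sqrt{d}} (2+a)/(2-a)$.
Convexity and $U \ge 0$ give $U((x+y)/2) \le U(x)/2 + U(y)$.
Substituting $z = (x+y)/2$ and using Jensen's inequality,
\[
I_a \ge 2^{-d} e^{-U(x)/2} \int e^{a |(x+y)/2 - m|} \Pi(dy) \ge 2^{-d} e^{-U(x)/2} e^{a |x - m|/2}.
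\]
With $a = 2\theta$, this gives $U(x) \ge 2\theta |x - m| - Kd$.
Taking $x = 0$ shows that $|m| \le Kd$.
The first two claims follow, the second because $2\theta(1+\delta) < 2$.
We also obtain
\begin{equation}
\ip{\nabla U(x), x} \ge U(x) \ge 2\theta |x| - Kd.
\label{eq:slope}
\end{equation}

Let $x' = x - h \nabla U(x)$.
By \eqref{eq:cocoercive}, $|x'|^2 \le |x|^2 - h(2 - hL) \ip{\nabla U(x), x}$, and hence
\[
\ell(x') \le \ell(x) - h (1 - hL/2) \ip{\nabla U(x), x} / \ell(x).
\]
We may assume $hL \le \delta$.
Then $\ell(x') \le \ell(x)$ for every $x$, and \eqref{eq:slope} gives $\ell(x') \le \ell(x) - 2(\theta - \delta) h$ when $|x| \ge Kd$.

For $a \in \{\theta, 2\theta\}$, the function $e^{a \ell}$ has Laplacian at most $(a^2 + \delta/2) e^{a \ell}$.
Its third derivatives in unit directions are bounded by $K e^{a \ell}$, and $\ell$ is $1$-Lipschitz.
Taylor's formula, Assumption~\ref{ass:noise} and \eqref{eq:small} give
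\[
\E e^{a \ell(x' + \sqrt{2h} \xi_1)} \le \left( 1 + h (a^2 + \delta/2) + K b^3 h^{3/2} \right) e^{a \ell(x')} \le e^{(a^2 + \delta) h} e^{a \ell(x')}.
\]
The choice $a = 2\theta$ proves the bound for $V^2$.
The choice $a = \theta$ gives $\P_1 V \le e^{2h} V$ everywhere, and $\P_1 V(x) \le e^{-(1 - 5\delta) h} V(x)$ when $|x| \ge Kd$.
So $\P_1 V \le e^{-(1-5\delta)h} V + h e^{Kd}$, and iteration completes the proof.
\end{proof}

Next we follow the chain by a diffusion with a small extra drift.
The coupling \eqref{eq:kmt} may anticipate the Brownian motion, so the extra drift uses the chain only through completed blocks of time.

\begin{proposition}
\label{prop:shadow}
Let $T \in [1, Kd]$ be a multiple of $h$ and let $|x| \le 2T$.
If $C$ is large enough, the chain started at $x$ can be coupled with a process
\[
d\tilde Z_t = \left( -\nabla U(\tilde Z_t) + u_t \right) dt + \sqrt{2} \, dB_t, \qquad \tilde Z_0 = x,
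\]
where $|u_t| \le \delta$ and $u$ is adapted to a filtration for which $B$ is a Brownian motion, so that
\[
\sup_{t \le T} | X_{\lfloor t/h \rfloor} - \tilde Z_t | \le r
\]
with probability at least $1 - e^{-7T}$.
\end{proposition}

\begin{proof}
Write $\bar X_t = X_{\lfloor t/h \rfloor}$.
Divide time into blocks of length $\tau \le 1$, a multiple of $h$ chosen below.
Use independent copies of the coupling \eqref{eq:kmt} on the blocks, concatenate the Brownian pieces, and put $B_t = \sqrt{h} W_{t/h}$.
Let the filtration at time $t$ be generated by $B$ up to time $t$ and by all noise variables of the completed blocks.
Then $B$ is a Brownian motion for this filtration.

On a block $[t_0, t_0 + \tau]$, let $\hat Z$ be the Langevin diffusion driven by $B$ with $\hat Z_{t_0} = \bar X_{t_0}$, and let
\[
Y_t = \bar X_{t_0} - \int_{t_0}^t \nabla U(\bar X_s) ds + \sqrt{2} (B_t - B_{t_0}).
\]
Put $g_t = \nabla U(\bar X_t) - \nabla U(\hat Z_t)$.
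If $|Y_t - \bar X_t| \le \alpha$ on the block, then \eqref{eq:cocoercive} gives
\[
\frac{1}{2} \frac{d}{dt} |Y_t - \hat Z_t|^2 = -\langle Y_t - \hat Z_t, g_t \rangle \le -\frac{|g_t|^2}{L} + \alpha |g_t| \le \frac{L \alpha^2}{4}.
\]
So on the whole block, including its right endpoint,
\begin{equation}
|\bar X_t - \hat Z_t| \le \alpha \left( 1 + \sqrt{L \tau} \right).
\label{eq:block_error}
\end{equation}

We now choose $\alpha$.
The distance $|Y_t - \bar X_t|$ is at most $hL |\bar X_t|$ plus $\sqrt{2h}$ times the supremum in \eqref{eq:kmt} for the block.
There are at most $2T/h$ blocks meeting $[0, T]$, each with at most $1/h$ steps.
By a union bound, all these suprema are at most $2\Lambda (8T + \log(4T/h)) \le \Lambda^K$ outside an event of probability $e^{-8T}$.
By Proposition~\ref{prop:drift}, $e^{-5hn} V(X_n)^2$ is a nonnegative supermartingale.
Its maximal inequality gives $\sup_{t \le T} |\bar X_t| \le \ell(x) + 8T \le Kd$ outside an event of probability $e^{-8T}$.
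So, with probability at least $1 - e^{-7T}$, \eqref{eq:block_error} holds on all blocks up to time $T$ with
\[
\alpha = \Lambda^K ( \sqrt{h} + h L ).
\]

Let $\tau$ be the smallest multiple of $h$ that is at least $(2\alpha/\delta) \vee (4 L \alpha^2/\delta^2)$.
Then the right side of \eqref{eq:block_error} is at most $\delta \tau$.
For large $C$,
\[
\tau \le \Lambda^K \left( \sqrt{h} + hL + h^2 L^3 \right) \le r \le 1.
\]

View $\hat Z$ as a right-continuous process that restarts at the beginning of each block. It is adapted.
Define $\tilde Z$ by taking $u_t$ to be the projection of $(\hat Z_t - \tilde Z_t)/\tau$ onto the ball of radius $\delta$ about the origin.
This is a Lipschitz function of $\tilde Z_t$, so there is a unique adapted solution.
Because $\nabla U$ is monotone, $|\hat Z_t - \tilde Z_t|$ is nonincreasing within a block, and it decreases at speed at least $\delta$ while it exceeds $\delta \tau$.
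If it is at most $2\delta\tau$ at the start of a block, it is therefore at most $\delta\tau$ at the end.
On the event above, the restart adds at most $\delta\tau$.
By induction, $|\hat Z_t - \tilde Z_t| \le 2\delta\tau$ and $|\bar X_t - \tilde Z_t| \le 3\delta\tau \le r$ for all $t \le T$.
\end{proof}

The last ingredient shows that a small relative change of the Hessian changes the Jacobian only a little, however large $L$ is.

\begin{proposition}
\label{prop:comparison}
Let $A_t$ and $A'_t$ be bounded measurable paths of positive semidefinite matrices with $\pm (A_t - A'_t) \le \beta (A_t + I)$, where $\beta \le 1/2$.
Let $\dot v_t = -A_t v_t$ and $\dot w_t = -A'_t w_t$, with $v_0 = w_0$ a unit vector.
Then $|v_s - w_s|^2 \le \beta (1 + 9s)$ for all $s \ge 0$.
\end{proposition}

\begin{proof}
Let $z = v - w$.
We have $|v| \le 1$, $|z| \le 2$ and $A + I \le 2(A' + I)$.
Therefore
\eq{
\frac{1}{2} \frac{d}{dt} |z|^2
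&= -\ip{A' z, z} - \ip{(A - A') v, z}
\\
&\le -\ip{A' z, z} + \frac{\beta}{2} \ip{(A + I) z, z} + \frac{\beta}{2} \ip{(A + I) v, v}
\le \frac{9\beta}{2} + \frac{\beta}{2} \ip{A v, v}.
}
Since $\int_0^s \ip{A v, v} dt = (1 - |v_s|^2)/2 \le 1/2$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
The Jacobian of $x \mapsto X_n^x$ is
\[
G_n(x) = (I - h H(X^x_{n-1})) \cdots (I - h H(X^x_0)),
\]
and every factor has norm at most one.
Let $s$ be the smallest multiple of $h$ with $e^{\delta s} \ge 16 d$.
Let $T = Nh$ be the smallest multiple of $s$ that is at least $K_0 d$, where $K_0$ is large and depends only on $\e$.
We will show that for every $x$,
\begin{equation}
\E\left[ \norm{G_N(x)}^2 V(X_N^x) \right] \le e^{-(1 - 6\delta) T} V(x).
\label{eq:one_block}
\end{equation}
In the proof of \eqref{eq:one_block}, the constants in the factors $e^{Kd}$ do not depend on $K_0$.

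If $|x| \ge 3T/2$, then $V(x) \ge e^{1.35 T}$.
For large $K_0$, Proposition~\ref{prop:drift} gives $\P_N V(x) \le 2 e^{-(1 - 5\delta) T} V(x)$, which implies \eqref{eq:one_block}.

Now let $|x| < 3T/2$.
Use the coupling of Proposition~\ref{prop:shadow}, and let $\Omega$ be the event that the two paths stay within distance $r$.
By the Cauchy--Schwarz inequality and Proposition~\ref{prop:drift},
\begin{equation}
\E\left[ V(X_N) ; \Omega^c \right] \le e^{-7T/2} e^{5T/2} V(x) = e^{-T} V(x).
\label{eq:bad}
\end{equation}

For a continuous path $z$, let $\Phi_j(z)$ be the solution operator of $\dot w = -H(z_t) w$ over $[(j-1)s, js]$.
The corresponding part of the product $G_N$ is the solution operator for $A_t = -h^{-1} \log( I - h H(\bar X_t) )$.
Since $hL \le 1/2$, we have $H(\bar X_t) \le A_t \le (1 + hL) H(\bar X_t)$.
So on $\Omega$, Proposition~\ref{prop:comparison} applies with $A'_t = H(\tilde Z_t)$ and $\beta = \omega(r) + hL \le 2 (2d)^{-C}$.
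As $e^s \le (2d)^K$, the two solution operators differ by at most $e^{-s}$ when $C$ is large.

Let $t = ks$ be the smallest multiple of $s$ that is at least $\rho(x)/(2\theta)$.
Since $\rho(x) \le 3T/2 + Kd$ and $\theta \ge 0.9$, we have $t \le T$ for large $K_0$.
Bounding the first $k$ parts of the product by one, we obtain on $\Omega$
\[
\norm{G_N}^2 V(X_N) \le e \, \Psi(\tilde Z),
\qquad
\Psi(z) = V(z_T) \prod_{j = k+1}^{T/s} \left( \norm{\Phi_j(z)} + e^{-s} \right)^2.
\]
Put $p = 1 + \delta$.
Since $|u_t| \le \delta$, Girsanov's theorem and H\"older's inequality give
\begin{equation}
\E \Psi(\tilde Z) \le e^{\delta^2 T/(4(p-1))} \left( \E \Psi(Z^x)^p \right)^{1/p} = e^{\delta T/4} \left( \E \Psi(Z^x)^p \right)^{1/p}.
\label{eq:girsanov}
\end{equation}

By the Markov property, $\E \Psi(Z^x)^p = \Sg_t \mathcal{K}^{(T-t)/s} V^p (x)$, where
\[
\mathcal{K} f(y) = \E\left[ \left( \norm{J_s(y)} + e^{-s} \right)^{2p} f(Z_s^y) \right].
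\]
The weight is at most $8 ( \norm{J_s(y)}_F^2 + e^{-s} )$.
By \eqref{eq:operator_bound}, the norm of $\mathcal{K}$ on $L_2(\Pi)$ is at most $16 d e^{-s} \le e^{-\theta^2 s}$.
Using \eqref{eq:harnack}, the choice of $t$ and Proposition~\ref{prop:drift},
\[
\E \Psi(Z^x)^p
\le e^{\rho(x)^2/(4t) - \theta^2 (T - t)} \norm{V^p}_{L_2(\Pi)}
\le e^{\theta \rho(x) + s - \theta^2 T + Kd}
\le e^{Kd - \theta^2 T} V(x).
\]
Since $V \ge 1$ and $\theta^2/p \ge 1 - 3\delta$, combining this with \eqref{eq:bad} and \eqref{eq:girsanov} gives
\[
\E\left[ \norm{G_N(x)}^2 V(X_N^x) \right] \le \left( e^{Kd - (1 - 4\delta) T} + e^{-T} \right) V(x).
\]
This proves \eqref{eq:one_block} for large $K_0$.

Iterate \eqref{eq:one_block} by the Markov property, and bound the last incomplete block of the product by one.
Since $T \le Kd$ and $1 \le V(x) \le e^{Kd + \theta |x|}$,
\[
\E \norm{G_n(x)}^2 \le e^{Kd + \theta |x| - (1 - \e) h n}.
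\]
Integrating along the segment from $x$ to $y$ proves part 1.
Along the segment from $0$ to $x$, Minkowski's inequality gives
\begin{equation}
\E |X_n^x - X_n^0|^2 \le e^{Kd - (1-\e) h n} \left( \int_0^{|x|} e^{\theta v/2} dv \right)^2 \le e^{Kd - (1-\e) h n} V(x).
\label{eq:to_origin}
\end{equation}
The chain is Feller.
So Proposition~\ref{prop:drift} and the Krylov--Bogolyubov theorem give an invariant probability measure $\Pi_h$ with $\int V d\Pi_h \le e^{Kd}$.
Run the chains from $x$, from $0$ and from $\Pi_h$ with the same noise.
Then \eqref{eq:to_origin} yields $\W_2(\P_n(x, \cdot), \Pi_h)^2 \le e^{Kd - (1-\e)hn} V(x)$, which gives both bounds in part 2.
Weak convergence from every starting point makes $\Pi_h$ unique.
\end{proof}

\subsection{Applications to central limit theorems}

Theorem~\ref{thm:chain} verifies the weak convergence assumption of \cite{brown} with a geometric rate.
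As the convergence is in $\W_2$, the variance bound follows with no further loss in the exponent.

\begin{corollary}
\label{cor:clt}
Under the conditions of Theorem~\ref{thm:chain}, every Lipschitz $f : \R^d \to \R$ satisfies
\[
\norm{ \P_n f - \int f d\Pi_h }_{L_2(\Pi_h)}^2 \le \lambda^{-1} e^{Cd - (1-\e) \lambda h n} \norm{f}_{\mathrm{Lip}}^2.
\]
For every $x$, the sums $n^{-1/2} \sum_{k < n} ( f(X_k^x) - \int f d\Pi_h )$ converge in law to a centered, possibly degenerate, Gaussian whose variance does not depend on $x$.
\end{corollary}

\begin{proof}
The bound follows from part 2 of Theorem~\ref{thm:chain}.
It shows that $\sum_n (\P_n f - \int f d\Pi_h)$ converges in $L_2(\Pi_h)$ and solves the Poisson equation.
The stationary chain is ergodic because $\Pi_h$ is unique, so it satisfies the central limit theorem \cite{gordin}.
By \eqref{eq:to_origin}, the expected distances between $X_k^x$ and a stationary chain with the same noise are summable in $k$.
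Hence the limit is the same from $x$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Applications to Langevin sampling with a finite random number generator}

Suppose the Gaussian variables in the Langevin algorithm are replaced by independent draws from a fixed finitely supported law with mean $0$ and variance $1$, such as a random sign.
Arithmetic is assumed to be exact.
Convergence in total variation is then lost completely, but the weak convergence rate is still governed by the spectral gap of the target.

\begin{corollary}
\label{cor:rng}
Let Assumption~\ref{ass:potential} hold with an $L_3$-Lipschitz Hessian, and let the coordinates of the noise be as above.
For $\e \in (0,1)$ there is a constant $C'$, depending only on $\e$ and the law of one coordinate, such that if
\[
\lambda h \le \left( 2d + \frac{L}{\lambda} + \frac{L_3}{\lambda^{3/2}} \right)^{-C'},
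\]
then the conclusions of Theorem~\ref{thm:chain} and Corollary~\ref{cor:clt} hold.
Moreover, $\P_n(x, \cdot)$ and $\Pi_h$ are mutually singular for all $n$ and $x$.
\end{corollary}

\begin{proof}
Scale so that $\lambda = 1$.
Here $b = O(d)$, and $hL^2 \le 1$ if $C' \ge 2$.
So $r \le (2d)^{C_1} h^{1/4}$, where $C_1$ depends only on $\e$ and the law of one coordinate.
Since $\omega(r) \le L_3 r$, \eqref{eq:step_size} holds for large $C'$.

The measure $\P_n(x, \cdot)$ has finite support, so it remains to show that $\Pi_h$ has no atoms.
Otherwise, let $\mathcal{A}$ be the finite set of atoms of largest mass.
The map $\Gamma(x) = x - h \nabla U(x)$ is a bijection because $hL < 1$.
By invariance, the mass of $y \in \mathcal{A}$ is an average of the masses of the points $\Gamma^{-1}(y - \sqrt{2h} z)$, where $z$ runs over the values of the noise.
So all these points lie in $\mathcal{A}$, and counting gives $\mathcal{A} - \sqrt{2h} z = \Gamma(\mathcal{A})$ for every such $z$.
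A nonempty finite set cannot equal a nonzero translate of itself, which is a contradiction.
\end{proof}

\subsection{Applications to the convergence time of stochastic gradient descent}

Consider SGD with additive noise, as in \cite{brown},
\begin{equation}
X_n = X_{n-1} - \eta \nabla F(X_{n-1}) + \eta \xi_n.
\label{eq:sgd}
\end{equation}
This is \eqref{eq:chain} with $h = \eta^2/2$ and $U = 2F/\eta$.
Now the potential changes with the step size, and $L/\lambda$ may tend to infinity.
The relative modulus $\omega$ is what allows us to handle this regime.
Let $\Pi^\eta$ be the probability measure proportional to $e^{-2F/\eta}$, let $x_*$ be a minimizer of $F$, and put
\[
D(\eta) = \operatorname{diam} \{ x : F(x) \le \min F + \eta \}.
\]

\begin{theorem}
\label{thm:sgd}
Let $F$ be convex and three times continuously differentiable, with bounded Hessian and Lipschitz third derivative, and let $F(x) \to \infty$ as $|x| \to \infty$.
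Let Assumption~\ref{ass:noise} hold.
There are $c_d, C_d > 0$, depending only on $d$, such that for all sufficiently small $\eta$ the chain \eqref{eq:sgd} has a unique invariant probability measure $\nu_\eta$, and the following hold with $D = D(\eta)$:
\begin{enumerate}
\item For all $x$ and $n$,
\[
\W_2( \P_n(x, \cdot), \nu_\eta ) \le C_d D \exp\left( \frac{C_d |x - x_*|}{D} - \frac{c_d \eta^2 n}{D^2} \right).
\]
\item If $n \le c_d D^2/\eta^2$, then $\W_2( \P_n(x_*, \cdot), \nu_\eta ) \ge c_d D$.
\end{enumerate}
Moreover, $\W_2(\nu_\eta, \Pi^\eta) = o(D(\eta))$ as $\eta \to 0$.
\end{theorem}

\begin{proof}
Assume $x_* = 0$ and $F(0) = 0$.
We write $\asymp$ for equality up to constants depending on $d$.
Let $\mathcal{C} = \{U \le 2\}$, which has diameter $D$.
By convexity, $\{U \le 2k\} \subset k \mathcal{C}$ for $k \ge 1$.
Summing over these sets shows that $\int |y|^2 d\Pi^\eta \le C_d D^2$, and that $\Pi^\eta$ dominates $c_d$ times the uniform law on $\mathcal{C}$.
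Shrinking $\mathcal{C}$ by the factor $1/3$ towards each end of a diameter gives two subsets whose projections on that diameter are $D/3$ apart.
So the variance of $\Pi^\eta$ in that direction is at least $c_d D^2$.
With \eqref{eq:kls}, the spectral gap $\lambda$ of $\Pi^\eta$ satisfies
\begin{equation}
\lambda^{-1} \asymp \int |y|^2 d\Pi^\eta \asymp D^2.
\label{eq:gap_order}
\end{equation}

We check \eqref{eq:step_size} with $\e = 1/2$. From here on, implied constants may depend on $F$ and the noise.
Since the Hessian of $F$ is bounded, $\sqrt{\eta} = O(D)$, and clearly $D = O(1)$.
Thus $1/\lambda = O(1)$ and $\lambda = O(1/\eta)$.
Also $L = O(1/\eta)$, so $hL^2/\lambda = O(1)$ and $r = O(\eta \log^C(1/\eta))$.
In particular, $\sqrt{\lambda} r \to 0$.

For a unit vector $v$, the function $q(x) = \ip{H(x) v, v}$ is nonnegative and has an $L_4$-Lipschitz gradient with $L_4 = O(1/\eta)$.
Hence $|\nabla q|^2 \le 2 L_4 q$.
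For $|x - y| \le r$,
\[
|q(y) - q(x)| \le r \sqrt{2 L_4 q(x)} + \frac{L_4 r^2}{2} \le (a + a^2)(q(x) + \lambda),
\qquad a = r \sqrt{\frac{L_4}{2\lambda}}.
\]
So $\omega(r) \le a + a^2 \to 0$.
Theorem~\ref{thm:chain} and \eqref{eq:gap_order} now give the invariant measure and part 1.

Next, fix $T_0 \ge 1$ and let $\tau = nh$ with $n = \lceil T_0/(\lambda h) \rceil$.
Couple $X^0$ with $Z^0$ by \eqref{eq:kmt} on the single block $[0, \tau]$.
The pathwise bound \eqref{eq:block_error} holds with the random value $\alpha = \sup_{t \le \tau} |Y_t - \bar X_t|$.
By \eqref{eq:kmt} and the maximal inequality used in Proposition~\ref{prop:shadow}, for fixed $T_0$,
\[
\E \alpha^2 = O\left( h \log^2(1/\eta) + h^2 L^2/\lambda \right) = O\left( \eta^2 \log^2(1/\eta) \right).
\]
Therefore $\lambda \, \E |X_n^0 - Z_\tau^0|^2 = O( (\lambda + L) \E \alpha^2 ) \to 0$.
Theorem~\ref{thm:chain} gives $\lambda \W_2(\P_n(0, \cdot), \nu_\eta)^2 \le C_d e^{-T_0/2}$.
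The same bound holds between the law of $Z_\tau^0$ and $\Pi^\eta$, by integrating part 2 of Theorem~\ref{thm:diffusion} in $y$ and using \eqref{eq:concentration} and \eqref{eq:gap_order}.
Letting $\eta \to 0$ and then $T_0 \to \infty$ proves that $\W_2(\nu_\eta, \Pi^\eta) = o(D)$.

Finally, the gradient step does not increase the distance to $0$, so $\E |X_n^0|^2 \le d \eta^2 n$ for every $n$.
By the triangle inequality,
\[
\W_2( \P_n(0, \cdot), \nu_\eta ) \ge \left( \int |y|^2 d\Pi^\eta \right)^{1/2} - o(D) - \eta \sqrt{d n}.
\]
Part 2 follows from \eqref{eq:gap_order}.
\end{proof}

So the number of steps needed to bring the distance from equilibrium down to a small fixed fraction of $D(\eta)$, starting from a minimizer, has exact order $D(\eta)^2/\eta^2$.
This is $\eta^{-1}$ at a nondegenerate minimum.
It is $\eta^{-2 + 2/p}$ when $F - \min F$ is comparable to $|x - x_*|^p$ near $x_*$, and it is $\eta^{-2}$ when the minimizer is not unique.
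Compared with the SGD result in \cite{brown}, we do not need local strong convexity or a bounded gradient, and the rate is geometric with the correct dependence on $\eta$.
In exchange, we ask for more smoothness and for isotropic noise with an exponential moment.

\subsection{Applications to minibatch noise}

Minibatch noise is neither additive nor isotropic.
A compactness argument still gives geometric convergence without strong convexity, although it gives no estimate of the rate.
Let $F = \sum_i p_i f_i$ be a finite average with all $p_i > 0$.
Let $X_n = \Gamma_{i_n}(X_{n-1})$, where $\Gamma_i(x) = x - \eta \nabla f_i(x)$ and the indices $i_n$ are independent with law $(p_i)$.

\begin{proposition}
\label{prop:minibatch}
Let each $f_i$ be twice continuously differentiable with $0 \le \nabla^2 f_i \le L I$.
Assume that $F(x) \to \infty$ as $|x| \to \infty$, and that the vectors $\nabla f_i$ span $\R^d$ at every minimizer of $F$.
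For every sufficiently small $\eta$, there are a unique invariant probability measure $\nu_\eta$ and constants $A, a, \kappa > 0$ such that, for all $x$ and $n$,
\[
\W_2(\P_n(x, \cdot), \nu_\eta)^2 \le A e^{a |x| - \kappa n}.
\]
\end{proposition}

\begin{proof}
For $\eta L \le 1/2$ and any $x, z$, co-coercivity gives
\begin{equation}
\begin{split}
|\Gamma_i(x) - z|^2 \le{} & |x - z|^2 - 2\eta \ip{\nabla f_i(z), x - z} + 2\eta^2 |\nabla f_i(z)|^2
\\
& - \eta \ip{\nabla f_i(x) - \nabla f_i(z), x - z}.
\end{split}
\label{eq:minibatch}
\end{equation}
Assume $0$ is a minimizer, and let $\Delta = |X_1^x| - |x|$.
Since $F$ grows at least linearly,\ averaging \eqref{eq:minibatch} with $z = 0$ gives $\E \Delta \le -c < 0$ for large $|x|$.
The maps $\Gamma_i$ are nonexpansive, so $\Delta$ is bounded above uniformly in $x$.
As $\min_i p_i > 0$, truncating $\Delta$ from below at a large negative constant preserves the bound on its mean.
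So for small $a > 0$, the function $V(x) = e^{a|x|}$ satisfies a geometric drift condition.
In particular, there are $\gamma < 1$ and $R < \infty$ with $\P_n V \le \gamma V + R$ for all $n \ge 1$.

The range of $\nabla F$ contains a ball about $0$.
By Sard's theorem, there are points with positive definite Hessian at which $\nabla F$ is arbitrarily small, and they accumulate at a minimizer.
At that minimizer, $0$ is in the interior of the convex hull of the $\nabla f_i$.
Hence there are a point $z$ and constants $r_0, c_0 > 0$, independent of $\eta$, with two properties.
The Hessian of $F$ is positive definite on $\{|x - z| \le r_0\}$, and $\max_i \ip{\nabla f_i(z), v} \ge c_0 |v|$ for all $v$.
If $\eta$ is small and $|x - z| > r_0$, then by \eqref{eq:minibatch} some index decreases $|x - z|^2$ by at least $\eta c_0 r_0$.
So this ball is reached with positive probability from every point.

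Let $G_n(x)$ be the Jacobian of $x \mapsto X_n^x$.
Each factor $I - \eta \nabla^2 f_i$ is nonexpansive, and in the ball every nonzero vector is strictly shortened by one of them.
Thus for each $x$ and unit vector $v$, we have $\E |G_n(x) v|^2 < 1$ for some $n$.
This expectation is continuous in $(x, v)$ and nonincreasing in $n$.
By compactness, there are $N$ and $c_1 > 0$ such that it is at most $1 - c_1$ whenever $n = N$ and $V(x) \le 2R/(1-\gamma)$.
Take $\beta = c_1/(2R)$.
Considering separately these $x$ and the others gives, for some $\gamma' < 1$,
\[
\E\left[ |G_N(x) v|^2 \left( 1 + \beta V(X_N^x) \right) \right]
\le \E |G_N(x) v|^2 + \beta (\gamma V(x) + R)
\le \gamma' \left( 1 + \beta V(x) \right).
\]
Iterating this bound and arguing as from \eqref{eq:to_origin} onward completes the proof.
\end{proof}

\section{Final discussion}
\label{sec:discussion}

For smooth convex potentials, the known implication from weak convergence to a spectral gap has a quantitative converse.
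It is realized by the coupling with common noise, and for small step sizes it survives when that noise is replaced by random signs.
The spectral gap of the ideal diffusion therefore gives a convergence rate for algorithms that never converge in total variation.

Some restrictions remain.
Our rates need isotropic additive noise, because Proposition~\ref{prop:vector} relies on the invariant measure of the diffusion being proportional to $e^{-U}$.
We do not know whether the order in Theorem~\ref{thm:sgd} holds in the setting of Proposition~\ref{prop:minibatch}.
We also do not know whether the condition on $\omega$ can be dropped, so that a Lipschitz gradient would suffice.
The exponent $C$ in the step size restriction has not been optimized, and the prefactor $e^{Cd}$ costs a burn-in of order $d/(\lambda h)$ steps.
Theorem~\ref{thm:diffusion} suggests that order $\sqrt{d}/(\lambda h)$ should be enough when the chain starts near the mean.

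\end{document}
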